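# Curvature-Adaptive Convergence of Regularized Convex Learning in Hilbert Functional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distance between the regularized empirical risk minimizer in a Hilbert space and its population counterpart. Zhang's exponential bound on this distance uses only the curvature $\lambda$ of the regularizer. We prove an inequality that also uses the population curvature of the loss. For $n$ examples and confidence $1-\eta$, it counts the curvature of each example up to a cap of order $\lambda n/\ln(1/\eta)$, and this order is optimal. The inequality assumes only convexity and the first order condition at the population minimizer. It involves no dimension and no factor $\ln n$.

Under a Bernstein condition on the gradient at the minimizer, and local quadratic growth of a smoothed risk, we obtain effective-dimension rates. We also give a sample size that suffices for these rates when $\lambda$ is small, and show that both of its terms are needed in the worst case.

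## 1 Introduction

Many learning methods select a predictor $p$ from a separable Hilbert space $H$, using independent copies $z_1,\dots,z_n$ of an example $z=(x,y)$. We write $\cdot$ and $\|\cdot\|$ for the inner product and norm of $H$. The loss $\ell_z(p)$ is measurable in $z$, and finite, continuous and convex in $p$. The main instance is the *scalar case* $\ell_z(p)=L(p(x),y)$, where $p(x)=p\cdot q_x$ for a feature vector $q_x\in H$. Section 2 does not require this form.

For $\lambda>0$, the target and its estimate are

$$\hat p=\arg\min_{p\in H}F(p),\qquad F(p)=E_z\ell_z(p)+\frac\lambda2\|p\|^2,\tag{1}$$

$$\hat p_n=\arg\min_{p\in H}\Big[\frac1n\sum_{i=1}^n\ell_{z_i}(p)+\frac\lambda2\|p\|^2\Big].\tag{2}$$

As in Zhang [16], we assume throughout that $F(\hat p)$ is finite and that the first order condition holds. That is, there are subgradients $\ell'_z\in\partial\ell_z(\hat p)$ such that

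$$\xi_z=\ell'_z+\lambda\hat p\quad\text{is integrable and}\quad E_z\xi_z=0.\tag{3}$$

Put $\Delta=\hat p_n-\hat p$ and $g=\frac1n\sum_i\xi_{z_i}$. The main result of [16], Theorem 2.2 there, combines Bernstein's inequality with the estimate

$$\|\Delta\|\le\frac2\lambda\|g\|.\tag{4}$$

This has the right order for linear losses. Other losses also resist the displacement $\Delta$, and (4) ignores that resistance.

Our aim is to recover it under the same assumptions. The difficulty is that for general convex losses in infinite dimension, the empirical risk need not converge uniformly to its mean [12]. We avoid uniform convergence by bounding the empirical loss from below with tangent planes chosen independently of the examples involved.

## 2 Convergence of the estimated predictor

### 2.1 A bound for every convex loss

Let $E_I$ denote the average over the examples indexed by a set $I$. Define

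$$B_z(u)=\ell_z(\hat p+u)-\ell_z(\hat p)-\ell'_z\cdot u\ge0,\qquad \Phi_I(u)=E_IB_z(u)+\frac\lambda2\|u\|^2.$$

We write $\Phi_n$ when $I$ is the whole sample. The vector $\Delta$ minimizes $g\cdot u+\Phi_n(u)$. This function is $\lambda$-strongly convex and vanishes at $0$, so

$$\Phi_n(\Delta)+\frac\lambda2\|\Delta\|^2\le-g\cdot\Delta.\tag{5}$$

Discarding $B_z$ here leads to (4). We keep a smooth part of it.

For $\beta>0$, call a measurable family $S_z$ a *$\beta$-minorant* if each $S_z$ is convex, has a $\beta$-Lipschitz gradient, and satisfies $0\le S_z\le B_z$. Such a family exists for every loss and every $\beta$, since we may take the Moreau envelope [2, Chapter 12]

$$S_z(u)=\min_{u'\in H}\Big[B_z(u')+\frac\beta2\|u-u'\|^2\Big].\tag{6}$$

If the loss has a $\beta$-Lipschitz gradient, we may also take $S_z=B_z$. Given a $\beta$-minorant, define

$$\Psi(u)=E_zS_z(u)+\frac\lambda2\|u\|^2,\qquad W(h)=\max_{u\in H}\,[-h\cdot u-\Psi(u)].$$

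Both functions are deterministic, and $0\le W(h)\le\|h\|^2/(2\lambda)$. More curvature makes $W$ smaller.

We need the concentration inequality that was used in [16].

**Theorem 2.1 ([15], page 95)** *Let $X_i$ be independent zero-mean vectors in a separable Hilbert space, with $\sum_iE\|X_i\|^l\le\frac{l!}2\nu^2b^{l-2}$ for all integers $l\ge2$. Then for all $s>0$, $P(\|\sum_iX_i\|\ge s)\le2\exp(-s^2/(2\nu^2+2bs))$.*

Consequently $\|\sum_iX_i\|\le\nu\sqrt{2t}+2bt$ with probability at least $1-2e^{-t}$. If $\|X_i\|\le G$, we may take $\nu^2=\sum_iE\|X_i\|^2$ and $b=G/3$.

Fix $h\in H$, and let $v$ be the unique maximizer defining $W(h)$. Put

$$\psi_z=\nabla S_z(v),\qquad c_z=\psi_z\cdot v-S_z(v).$$

We have $S_z(0)=0$ and $\nabla S_z(0)=0$. The standard inequalities for smooth convex functions [2, Theorem 18.15], applied between $0$ and $v$, therefore give

$$\frac{\|\psi_z\|^2}{2\beta}\le c_z\le\frac\beta2\|v\|^2,\qquad \|\psi_z\|^2\le2\beta S_z(v).\tag{7}$$

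Since $\|\nabla S_z(u)\|\le\beta\|u\|$, we can differentiate $\Psi$ under the expectation. Optimality of $v$ yields

$$-h=\lambda v+E_z\psi_z,\qquad W(h)=\frac\lambda2\|v\|^2+E_zc_z.\tag{8}$$

For a block $I$ of examples, let

$$a_I=\frac\lambda2\|v\|^2+E_Ic_z,\qquad e_I=E_I\psi_z-E_z\psi_z.$$

Thus $a_I\ge0$ has mean $W(h)$, and $e_I$ has mean zero. Convexity gives $B_z(u)\ge S_z(u)\ge\psi_z\cdot u-c_z$. Averaging over $I$ and using (8), we obtain

$$-h\cdot u-\Phi_I(u)\le a_I-e_I\cdot u-\frac\lambda2\|u-v\|^2\qquad\text{for all }u\in H.\tag{9}$$

This inequality holds on all of $H$, yet its right side depends on the data only through two sample means.

Suppose that $|I|\ge m$ and $\epsilon^2:=\beta t/(\lambda m)\le1$, and abbreviate $W=W(h)$. By (7) and (8),

$$0\le c_z\le\frac{\beta W}\lambda,\qquad E_zc_z^2\le\frac{\beta W^2}\lambda,\qquad\|\psi_z\|\le\beta\sqrt{\frac{2W}\lambda},\qquad E_z\|\psi_z\|^2\le2\beta W.$$

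Apply Theorem 2.1 to $c_z-E_zc_z$ and to $\psi_z-E_z\psi_z$. With probability at least $1-4e^{-t}$,

$$a_I\le\big(1+\sqrt2\epsilon+\tfrac23\epsilon^2\big)W\le(1+\epsilon)^2W,$$

$$\|e_I\|\le\big(\sqrt2\epsilon+\tfrac43\epsilon^2\big)\sqrt{2\lambda W}\le3\epsilon\sqrt{2\lambda W}.$$

The maximum over $u$ of the right side of (9) is $a_I-e_I\cdot v+\|e_I\|^2/(2\lambda)$. Also $\|v\|\le\sqrt{2W/\lambda}$. On the same event, therefore,

$$\sup_u\,[-h\cdot u-\Phi_I(u)]\le\big((1+\epsilon)^2+6\epsilon+9\epsilon^2\big)W\le(1+4\epsilon)^2W(h).\tag{10}$$

We cannot put $h=g$, because $g$ depends on the block. Instead, fix $2\le K\le n$, and partition the indices into blocks $I_1,\dots,I_K$ of sizes $n_k\ge m=\lfloor n/K\rfloor$. Set

$$h_k=\frac1{(K-1)n_k}\sum_{i\notin I_k}\xi_{z_i}.$$

For equal blocks, $h_k$ is the mean of $\xi_z$ outside $I_k$. In all cases $\sum_k\frac{n_k}nh_k=g$ and $\sum_k\frac{n_k}n\Phi_{I_k}=\Phi_n$. Hence (5) becomes

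$$\frac\lambda2\|\Delta\|^2\le\sum_{k=1}^K\frac{n_k}n\,[-h_k\cdot\Delta-\Phi_{I_k}(\Delta)].$$

Each $h_k$ is independent of the examples in $I_k$. Applying (10) conditionally on $h_k$ and taking a union bound proves our main result.

**Theorem 2.2** *Consider any convex loss satisfying (3). Let $t>0$, $2\le K\le n$ and $m=\lfloor n/K\rfloor$. Take any $\beta$-minorant with $\epsilon^2=\beta t/(\lambda m)\le1$. Then with probability at least $1-4Ke^{-t}$,*

$$\frac\lambda2\|\hat p_n-\hat p\|^2\le(1+4\epsilon)^2\sum_{k=1}^K\frac{n_k}n\,W(h_k).$$

Like (4), this reduces the problem to sums of independent vectors, but it measures them by $W(h)$ in place of $\|h\|^2/(2\lambda)$.

To make the gain explicit, let $A\succeq\lambda\,\mathrm{Id}$ be a bounded self-adjoint operator. Write $\|u\|_A^2=u\cdot Au$ and $\|h\|_*^2=h\cdot A^{-1}h$. We consider the moment condition

$$E_z\|\xi_z\|_*^l\le\frac{l!}2\sigma^2b^{l-2}\quad(l\ge2),\qquad\text{and put}\quad\delta=\sigma\sqrt{\frac{2t}n}+\frac{2bt}n.\tag{11}$$

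The moment hypothesis of [16] implies (11) for every such $A$, with suitable $\sigma,b>0$. For bounded $\xi_z$ we may take $\sigma^2=\operatorname{tr}(A^{-1}\operatorname{Cov}\xi_z)$, the effective dimension.

We also consider the growth condition

$$\Psi(u)\ge\tfrac12\|u\|_A^2-\zeta\quad\text{whenever }\|u\|_A\le r,\tag{12}$$

where $0<r\le\infty$ and $0\le\zeta\le r^2/4$.

Suppose that $\|h\|_*\le r/4$. If $\|u\|_A\ge r$, then convexity and $\Psi(0)=0$ give $\Psi(u)\ge\frac r4\|u\|_A\ge-h\cdot u$. Such a point does no better than $0$ in the definition of $W(h)$, so the maximizer satisfies $\|v\|_A\le r$. It follows that

$$W(h)\le\tfrac12\|h\|_*^2+\zeta.\tag{13}$$

Bounding each $\|h_k\|_*$ by Theorem 2.1 gives the following.

**Corollary 2.1** *In the setting of Theorem 2.2, assume (11), (12) and $\delta_K:=n\delta/((K-1)m)\le r/4$. Then with probability at least $1-6Ke^{-t}$,*

$$\lambda\|\hat p_n-\hat p\|^2\le(1+4\epsilon)^2(\delta_K^2+2\zeta).$$

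The choice $A=\lambda\,\mathrm{Id}$, $r=\infty$, $\zeta=0$ is always valid. With $K=2$ it recovers Theorem 2.2 of [16] up to absolute constants.

A larger $A$ can give a polynomial gain. Suppose that $A=\lambda\,\mathrm{Id}+\Sigma$ is valid with $\zeta=0$, where $\Sigma$ has eigenvalues $j^{-\alpha}$ and $\alpha>1$. Let $\xi_z$ be bounded with $\operatorname{Cov}\xi_z\preceq\Sigma$, and let $t/n\le\lambda\le1$. Then the bound on $\|\Delta\|^2$ falls from $O(\lambda^{-2}t/n)$ to $O(\lambda^{-1-1/\alpha}t/n)$. This dependence on $\lambda$ and $n$ is attained when $B_z(u)=\frac12u\cdot\Sigma u$ and $\operatorname{Cov}\xi_z=\Sigma$, since then $E\|\Delta\|^2=\operatorname{tr}(A^{-2}\Sigma)/n$.

The hypotheses can also be stated without a minorant. For any $\psi\in\partial B_z(u)$, the subgradient inequality shows that the envelope (6) satisfies $S_z(u)\ge B_z(u)-\|\psi\|^2/(2\beta)$. Moreover, (3) gives

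$$F(\hat p+u)-F(\hat p)=E_zB_z(u)+\frac\lambda2\|u\|^2.$$

Now apply Corollary 2.1 with $K=2$, $m\ge n/3$, $\beta=\lambda m/t$ and $\zeta=V/(2\beta)$, where $V$ is as follows.

**Corollary 2.2** *Assume (11), and let $n\ge2$. Suppose that every $u$ with $\|u\|_A\le r$ satisfies*

$$F(\hat p+u)-F(\hat p)\ge\tfrac12\|u\|_A^2,\qquad E_z\|\ell'_z(u)-\ell'_z\|^2\le V$$

*for some measurable choice of $\ell'_z(u)\in\partial\ell_z(\hat p+u)$. If $r^2\ge144\delta^2+6Vt/(\lambda n)$, then with probability at least $1-12e^{-t}$,*

$$\lambda\|\hat p_n-\hat p\|^2\le225\,\delta^2+\frac{75\,Vt}{\lambda n}.$$

The factor $1/\lambda$ on the right now multiplies only the local variation of the subgradient. A second moment of that variation suffices for exponential confidence.

### 2.2 Small regularization parameters

For a given $\beta$-minorant, Theorem 2.2 needs $n$ to be at least of order $\beta t/\lambda$. This is because the regularizer alone absorbs the residual $e_I$ in (9). Passing the residual on to further blocks lowers the requirement.

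Assume (11), and (12) with $\zeta=0$. Let $\Lambda\ge1$ satisfy

$$E_z\|\nabla S_z(u)\|_*^2\le2\Lambda\Psi(u)\quad\text{whenever }\|u\|_A\le r.\tag{14}$$

This is an expected smoothness condition of the kind used in [6]. By (7) it always holds with $\Lambda=\max(1,\beta/\lambda)$, and often a much smaller value works. Let $t\ge1$ and $C=10^4$, write $\ln_+=\max(\ln,0)$, and suppose that

$$n\ge C\Lambda\Big(t+\ln_+\frac\beta{\lambda\Lambda}\Big),\qquad C\delta\le r.\tag{15}$$

In this subsection set

$$m=\lceil192\Lambda\rceil,\qquad J=\lfloor n/(8m)\rfloor,\qquad s=68\delta.$$

Then $J\ge2t$, $4^J\ge\beta/(\lambda\Lambda)$, $n/m\le16J$ and $2s\le r/4$. Split the sample into two halves, each of which contains $4J$ disjoint blocks of size $m$.

*One block.* Take a vector $f$ with $\|f\|_*\le\tau\le r/4$, and form $v,a_I,e_I$ with $f$ in place of $h$. We know that $\|v\|_A\le r$, and $W(f)\ge0$ gives

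$$\tfrac12\|v\|_A^2\le\Psi(v)\le-f\cdot v\le\tau\|v\|_A.$$

Hence $\Psi(v)\le2\tau^2$. For a fresh block $I$, inequalities (13), (14) and (7) give

$$Ea_I\le\frac{\tau^2}2,\qquad E\|e_I\|_*^2\le\frac{4\Lambda\tau^2}m\le\frac{\tau^2}{48},\qquad E\|e_I\|^2\le\frac{4\beta\tau^2}m\le\frac{\beta\tau^2}{48\Lambda}.$$

Call the block *good* for $(f,\tau)$ if

$$a_I\le6\tau^2,\qquad\|e_I\|_*\le\frac\tau2,\qquad\|e_I\|^2\le\frac{\beta\tau^2}{4\Lambda}.$$

By Markov's inequality, each condition fails with probability at most $1/12$. A block is thus good with probability at least $3/4$.

*One half of the sample.* Fix $h$ with $\|h\|_*\le s$. We run $2J$ stages, starting from $e_0=0$. Stage $j$ uses

$$(f_j,\tau_j)=\begin{cases}(h+e_{j-1},\ 2s),&j\le J,\\ (e_{j-1},\ 2^{J+1-j}s),&j>J.\end{cases}$$

It examines unused blocks in order until it finds a block $I_j$ that is good for $(f_j,\tau_j)$, and then sets $e_j=e_{I_j}$. By induction $\|f_j\|_*\le\tau_j$.

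Given the past, each examined block is good with probability at least $3/4$. The probability of running out of blocks is therefore at most

$$P(\mathrm{Bin}(4J,3/4)<2J)\le e^{-J/2}\le e^{-t},$$

by Hoeffding's inequality.

Suppose that all stages finish. Inequality (9) gives $(e_j-f_j)\cdot u\le\Phi_{I_j}(u)+6\tau_j^2$ for all $u$, and the left sides telescope. The blocks are disjoint and $B_z\ge0$, so $\sum_j\Phi_{I_j}\le(n/m)\Phi_n$. Summing over $j$, we get

$$(e_{2J}-Jh)\cdot u\le16J\,\Phi_n(u)+(24J+8)s^2.$$

The last residual satisfies $\|e_{2J}\|^2\le4^{-J}\beta s^2/\Lambda\le\lambda s^2$. Thus $-e_{2J}\cdot u\le\frac\lambda2\|u\|^2+\frac12s^2\le\Phi_n(u)+\frac12s^2$. With probability at least $1-e^{-t}$, we conclude that

$$-h\cdot u\le17\,\Phi_n(u)+33s^2\qquad\text{for all }u\in H.\tag{16}$$

The construction uses only one half of the sample, so $h$ may depend on the other half.

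*The whole sample.* Write $g=g_1+g_2$, where $ng_k$ is the sum of $\xi_{z_i}$ over half $k$. By Theorem 2.1, both $\|g_k\|_*$ are at most $\delta$ with probability at least $1-4e^{-t}$. Apply (16) to $h=68g_1$ and to $h=68g_2$, each time using the opposite half. Adding the results and using (5) gives

$$68\,\Phi_n(\Delta)\le-68\,g\cdot\Delta\le34\,\Phi_n(\Delta)+66s^2.$$

Hence $\Phi_n(\Delta)\le2s^2$, and so $\|\Delta\|\le2s/\sqrt\lambda$. For a fixed $w\ne0$, two more applications of (16), with $h=\pm sw/\|w\|_*$, give $|w\cdot\Delta|\le67s\|w\|_*$. We have proved the following.

**Theorem 2.3** *Assume (3) and (11). Suppose that a $\beta$-minorant satisfies (12) with $\zeta=0$, and (14). If $t\ge1$ and (15) holds, then for each fixed $w\in H$, with probability at least $1-8e^{-t}$,*

$$\|\hat p_n-\hat p\|\le\frac{C\delta}{\sqrt\lambda},\qquad|w\cdot(\hat p_n-\hat p)|\le C\delta\|w\|_*.$$

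In particular, $n\ge C(\Lambda t+\beta/\lambda)$ always meets the first condition in (15). In the scalar case, $w=q_x$ bounds the error of the prediction at $x$.

### 2.3 Optimality and earlier bounds

We first show that the dependence on the confidence level is necessary. Let $H=\mathbb R$ and $q_x=1$. Take $n$ even and $7\le t\le n$. The label $y=(y',y'')$ has independent components, with $y'$ standard normal and $y''$ Bernoulli with mean $\pi=t/(4n)$. The loss is

$$L(p,y)=y'p+\frac\beta2y''p^2.$$

Here $\hat p=0$ and $\xi_z=y'$. With $S_z=B_z$, we have $W(h)=h^2/(2A)$ for $A=\lambda+\pi\beta$. All the $y_i''$ vanish with probability $(1-\pi)^n\ge e^{-t/2}$, and in that case $\Delta=-g/\lambda$.

Take $K=2$. Independently of the $y_i''$, we have $h_1h_2\ge0$ with probability $1/2$, and then $g^2\ge(h_1^2+h_2^2)/4$. So with probability at least $\frac12e^{-t/2}>8e^{-t}$,

$$\frac\lambda2\Delta^2\ge\frac{\beta t}{8\lambda n}\cdot\frac{W(h_1)+W(h_2)}2.$$

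Thus Theorem 2.2 with $K=2$ can hold with a bounded factor only if $\beta=O(\lambda n/t)$.

In the same example, (14) holds with $\Lambda=1/\pi$, so that $n=\Lambda t/4$. Condition (11) holds with $\sigma=b=A^{-1/2}$. Choose $\beta=\lambda t^2/\pi$. Then the logarithm in (15) equals $2\ln t$, and $\delta^2\le16/(\lambda tn)$. With probability at least $0.3e^{-t/2}>8e^{-t}$, all $y_i''$ vanish and $g^2\ge1/n$. On this event $\lambda\Delta^2\ge t\delta^2/16$. The term $t$ in (15) therefore cannot be replaced by $o(t)$.

The logarithm in (15) is needed even for least squares. Let $q_x$ be uniform on the standard basis of $\mathbb R^d$, and take $L(p,y)=\frac12(p-y)^2$ with $y=1$. Put $\lambda=1/(\theta d)$ with $\theta>1$. Every coordinate of $\hat p$ equals $\theta/(1+\theta)\ge1/2$. We may take

$$A=(\lambda+1/d)\,\mathrm{Id},\qquad r=\infty,\qquad\beta=1,\qquad\Lambda=d,\qquad\sigma=b=\sqrt d/\theta.$$

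Then $\beta/(\lambda\Lambda)=\theta$, and $\delta^2\le16dt/(\theta^2n)$ for $t\le n$.

Let $n=\lceil\frac12d\ln\theta\rceil$, and let $U$ count the coordinates that are never sampled. We have $EU=d(1-1/d)^n$ and $\operatorname{Var}U\le d$. Hence $U/d\to\theta^{-1/2}$ in probability as $d\to\infty$. The estimate $\hat p_n$ vanishes on these coordinates, so with probability tending to one,

$$\frac{\lambda\|\Delta\|^2}{\delta^2}\ge\frac{\lambda U}{4\delta^2}\ge(1-o(1))\frac{\sqrt\theta\,\ln\theta}{128\,t}.$$

For fixed $t$ this is unbounded in $\theta$, so $\ln\theta$ cannot be replaced by $o(\ln\theta)$.

We now compare with work that followed [16]. For $G$-Lipschitz losses, an excess objective of order $G^2t/(\lambda n)$ was obtained in [14] in the scalar case. Nguyen-Cung and Nguyen [11] recently proved this order for general strongly convex Lipschitz losses, together with refinements involving gradient variances and scalar curvature constants. Through strong convexity, the bound $G^2t/(\lambda n)$ gives the same order for $\|\Delta\|$ as [16].

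Effective-dimension bounds are known under more structure. The closest general result is due to Marteau-Ferey et al. [10]. It assumes three derivatives and generalized self-concordance, and its sample size conditions include one of the form $n\gtrsim(\beta/\lambda)(t+\ln(\beta/\lambda))$. Theorems 2.2 and 2.3 need no differentiability of the loss, and the order $\beta t/\lambda$ suffices in place of that condition.

In the scalar case, localization and contraction [1, 9] give effective-dimension rates when the derivative of the loss, or its local increments, are bounded. One could also apply the uniform inequality of [13] to $S_z$, with $t+\ln^3n$ in place of $t$ and a larger leading constant. These uniform methods control the prediction error as well, but they do not extend to general convex losses without a dependence on dimension. To our knowledge, Theorem 2.2 is the first dimension-free exponential bound on $\|\Delta\|$ that uses the population curvature of an arbitrary convex loss.

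Several ingredients of our proofs have earlier sources. The use of complementary blocks is cross-fitting [4]. Linear perturbations of a population problem appear in first order expansions such as [3]. Moreau envelopes enter the generalization bounds of [17] for Gaussian features. Shrinking a residual on fresh blocks while discarding bad blocks is the golfing scheme of Gross [7], which Section 2.2 adapts to convex losses.

## 3 Generalization performance

We return to the two learning problems of [16]. Both are in the scalar case, and we assume $\|q_x\|\le\kappa$.

### 3.1 Regression

For $0<M\le\infty$, let $\chi_M(s)=s^2/2$ if $|s|\le M$, and $\chi_M(s)=M|s|-M^2/2$ otherwise. We use Huber's loss $L(p,y)=\chi_M(p-y)$, which is the squared loss when $M=\infty$. Assume that almost surely

$$|\chi_M'(\hat p(x)-y)|\le M_0,\qquad P\big(|\hat p(x)-y|\le M/2\mid x\big)\ge\omega>0.\tag{17}$$

For finite $M$, the first condition always holds with $M_0=M$. For least squares, the second holds with $\omega=1$.

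Let $\Sigma=E\,q_x\otimes q_x$, and define

$$k(x)=q_x\cdot\big(\Sigma+\tfrac\lambda\omega\mathrm{Id}\big)^{-1}q_x,\qquad N=\max(1,Ek(x)),\qquad N_\infty=\max(1,\sup_xk(x)).$$

When $|\hat p(x)-y|\le M/2$, the remainder $B_z(u)$ is a convex function of $u(x)$ that equals $u(x)^2/2$ for $|u(x)|\le M/2$. Hence

$$S_z(u)=\mathbf 1\{|\hat p(x)-y|\le M/2\}\,\chi_{M/2}(u(x))$$

is a $\kappa^2$-minorant.

Take $A=\lambda\,\mathrm{Id}+\omega\Sigma$, so that $\|q_x\|_*^2=k(x)/\omega$. Since $|u(x)|\le\|u\|_A\|q_x\|_*$, condition (12) holds with $\zeta=0$ and $r=\frac M2\sqrt{\omega/N_\infty}$. Since $(\chi'_{M/2})^2\le2\chi_{M/2}$, condition (14) holds with $\Lambda=N_\infty/\omega$. Condition (11) holds with $\sigma^2=M_0^2N/\omega$ and $b=M_0\sqrt{N_\infty/\omega}$. For $n\ge N_\infty t$ this gives

$$\delta\le\bar\delta:=4M_0\sqrt{\frac{Nt}{\omega n}}.$$

Finally, (3) implies

$$E_{x,y}L(\hat p_n(x),y)-E_{x,y}L(\hat p(x),y)=-\lambda\hat p\cdot\Delta+E_zB_z(\Delta),$$

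and $B_z(\Delta)\le\kappa^2\|\Delta\|^2/2$. Theorem 2.3 with $w=\hat p$ now yields the following.

**Theorem 3.1** *There is an absolute constant $C'$ with the following property. Assume (17), $t\ge1$, and*

$$n\ge C'\Big[\frac{N_\infty}\omega\Big(t+\ln_+\frac{\omega\kappa^2}{\lambda N_\infty}\Big)+\Big(\frac{M_0}{\omega M}\Big)^2NN_\infty t\Big].$$

*Then with probability at least $1-8e^{-t}$, we have $\|\hat p_n-\hat p\|\le C'\bar\delta/\sqrt\lambda$ and*

$$E_{x,y}L(\hat p_n(x),y)\le E_{x,y}L(\hat p(x),y)+C'\Big(\lambda\|\hat p\|_*\,\bar\delta+\frac{\kappa^2\bar\delta^2}\lambda\Big).$$

The corresponding bounds of [16] have $\kappa M\sqrt{t/(\lambda n)}$ in the role of $\bar\delta$. We include the risk bound for that comparison only, since uniform methods can give a smaller last term.

For least squares, the norm bound holds once

$$n\gtrsim N_\infty\Big(t+\ln_+\frac{\kappa^2}{\lambda N_\infty}\Big).$$

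Analyses based on matrix concentration [5, 8] require $n\gtrsim N_\infty(t+\ln N)$. Our condition removes the logarithm when $N_\infty$ has its largest possible order $\kappa^2/\lambda$. Theirs is better when $N$ is much smaller than $\kappa^2/(\lambda N_\infty)$.

### 3.2 Binary classification

Let $y\in\{\pm1\}$ and $L(p,y)=\max(1-py,0)$. This loss is piecewise linear, but its expectation can be curved. For an operator $A$ as in Section 2, put

$$\kappa_A=\sup_x\|q_x\|_*,\qquad Q(s)=P\big(|1-y\hat p(x)|\le s\big).$$

The subgradient vanishes when $y\hat p(x)>1$. Thus (11) holds with

$$\sigma^2=E_{x,y}\big[\mathbf 1\{y\hat p(x)\le1\}\,\|q_x\|_*^2\big],\qquad b=\kappa_A.\tag{18}$$

If $\|u\|_A\le r$, then $|u(x)|\le r\kappa_A$. The subgradients at $\hat p$ and $\hat p+u$ agree unless $|1-y\hat p(x)|\le r\kappa_A$, and they always differ by at most $\kappa$ in norm. We may therefore take $V=\kappa^2Q(r\kappa_A)$ in Corollary 2.2. Under its hypotheses, that corollary gives $\lambda\|\Delta\|^2\le13r^2$.

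To pass to the classification error we follow [16]. Put $\gamma=4\kappa r/\sqrt\lambda$, so that $|\Delta(x)|\le\gamma$ for all $x$. Then $y\hat p_n(x)\le0$ implies $y\hat p(x)\le\gamma$, which in turn implies $y\hat p_n(x)\le2\gamma$. Hoeffding's inequality for the fixed event $\{y\hat p(x)\le\gamma\}$ completes the proof of the next result.

**Theorem 3.2** *Let $n\ge2$, and define $\delta$ by (11) and (18). Suppose that $F(\hat p+u)-F(\hat p)\ge\frac12\|u\|_A^2$ whenever $\|u\|_A\le r$, where*

$$r^2\ge144\,\delta^2+\frac{6\kappa^2Q(r\kappa_A)\,t}{\lambda n}.\tag{19}$$

*Then with probability at least $1-13e^{-t}$, we have $\|\hat p_n-\hat p\|\le4r/\sqrt\lambda$ and*

$$P_{x,y}\big(y\hat p_n(x)\le0\big)\le\frac1n\sum_{i=1}^n\mathbf 1\Big\{y_i\hat p_n(x_i)\le\frac{8\kappa r}{\sqrt\lambda}\Big\}+\sqrt{\frac t{2n}}.$$

For $A=\lambda\,\mathrm{Id}$ the growth assumption is automatic. When $t\le n$, we then recover the margin of order $\kappa^2\sqrt{t/n}/\lambda$ in Theorem 3.3 of [16].

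If $Q(s)\le\rho s$ for all $s>0$, then (19) holds with

$$r=\max\Big(17\delta,\ \frac{12\rho\kappa^2\kappa_At}{\lambda n}\Big).$$

The second entry has order $1/n$. The term of order $n^{-1/2}$ involves only the points with $y\hat p(x)\le1$, measured in the inverse curvature norm.

## 4 Conclusion

The convergence bound of [16] can be made to use the curvature of the population risk under the same convexity and first order assumptions. Each example may contribute curvature up to the order $\lambda n/t$, and no higher order is possible in general. Under a moment condition and local quadratic growth of a smooth minorant, this gives effective-dimension rates, with a sample size requirement whose two terms are both needed in the worst case.

Our theorems control the Hilbert norm of the error and its fixed linear functionals. They do not give the bound $O(\delta)$ for the stronger norm $\|\hat p_n-\hat p\|_A$.
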